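# A Sharp Threshold for Data-Secure Transfer Learning in VAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transfer learning (TL) for vector autoregressions (VAR) is called data-secure when the sources share fitted quantities and keep their series. We determine when a source can pass on all of its statistical information while its series remains unrecoverable. For a well-conditioned Gaussian VAR with $p$ variables, $d$ lags and $T$ observations, this is possible if and only if $\liminf T/(dp)>1$. Above the threshold, the exact sufficient statistic explains a vanishing share of the variance of the series, even for an attacker who knows the parameters and holds $o(pT)$ nats of arbitrary side information. This covers every pre-trained estimator based on least squares or the Gaussian likelihood, with no added noise. At or below the threshold, every asymptotically lossless release fails: a convex program recovers the whole series from the release and noisy proxies for an arbitrarily small fraction of the variables.

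## Introduction

Standard TL procedures for high-dimensional regression pool the raw data of the sources (Li et al., 2022; Tian and Feng, 2023). Xu and Michailidis (n.d.) study a panel of VAR models with transition matrices $A_m=W_m\Phi+S_m$ and give the target only pre-trained estimates. They regard the procedure as secure because no series changes hands, and they argue that its accuracy is comparable to pooling. They do not examine whether a series can be inferred from what is shared. We ask when the accuracy of pooling and the secrecy of the series can hold together.

For independent records, rotating the sample leaves the least squares statistics unchanged, so many data sets are indistinguishable. In a VAR, each observation is both a response and a predictor, which destroys this symmetry.

Consider a source that observes $\mathbf x=(x_{1-d},\dots,x_T)$ from the stationary model

$$x_t=\sum_{j=1}^dA_jx_{t-j}+\epsilon_t,\qquad \epsilon_t\sim N(0,\Sigma),\qquad x_t\in\mathbb R^p.\tag{1}$$

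Write $X_j=[x_{1-j},\dots,x_{T-j}]$ and $X=X_0$. With semicolons denoting vertical stacking, put

$$H=(X_0;\dots;X_d),\quad Z=(X_0;\dots;X_{d-1}),\quad Z_-=(X_1;\dots;X_d),\quad \Gamma=HH'.$$

Thus $Z=[z_1,\dots,z_T]$ and $Z_-=[z_0,\dots,z_{T-1}]$, where $z_t=(x_t;\dots;x_{t-d+1})$. The pair $(\Gamma,z_0)$ is sufficient. Limits are taken as $T\to\infty$ with $d$ fixed, while $p\geqslant1$ and the parameters may depend on $T$.

*Definition* 1. A *release* $\mathcal R$ is a possibly randomized function of $\mathbf x$. All estimators below may depend on the true parameters.

1. The release is *lossless* if some $\widehat\Gamma(\mathcal R)$ satisfies $\|\widehat\Gamma-\Gamma\|_F=o_P(p\sqrt T)$.
2. The release is *secure* if, for all side information $U$ with mutual information $I(U;\mathbf x,\mathcal R)=o(pT)$, every $\widehat X(\mathcal R,U)$ satisfies
$$\mathbb E\|\widehat X-X\|_F^2\geqslant(1-o(1))\,\mathbb E\|X\|_F^2.$$

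The first condition asks that a typical entry of $\Gamma$ be known to within a vanishing fraction of its standard deviation. It holds for any release that retains a $1-o(1)$ share of the Fisher information (Lemma A.3). The second says that no attack improves on guessing zero. Our contributions are the following.

- **Exact Threshold:** A lossless and secure release exists if and only if $\liminf T/(dp)>1$. No sparsity or rank condition is imposed.
- **Security of Pre-training:** Above the threshold, $(\Gamma,z_0)$ is itself secure, and so is every estimator computed from it.
- **Impossibility for All Mechanisms:** At or below the threshold, one convex program defeats every lossless release.

The closest earlier work is Gonçalves et al. (2021), who exhibit confidentiality breaches in particular protocols for collaborative VAR forecasting and point to the overlap between responses and predictors. Chen and Zhu (2026) protect federated VAR estimation by adding noise, while McElroy et al. (2023) and Hore et al. (2025) release filtered series. For independent records, Hanada et al. (2026) discuss reconstruction from Gram matrices, and Cairney-Leeming et al. (2026) locate a reconstruction transition in the privacy budget. Jaganathan and Hassibi (2016) recover signals from their correlations at all lags. We know of no earlier security theorem or threshold for the exact sufficient statistic of a high-dimensional VAR.

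Section 1 treats short series. Section 2 treats long series and states the threshold, and Section 3 concludes. Proofs are in the appendices.

**Notation** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $s_i$ for the $i$-th largest singular value, and $M'$, $M^*$, $M^+$ for the transpose, adjoint and pseudoinverse. Let $N=\sum_{t<T}e_te_{t+1}'$, and let $\Pi=N+e_Te_1'$ be the cyclic shift. The indices $\omega,\omega'$ run over the $T$-th roots of unity, and $f_\omega$ is the unit Fourier vector with $\Pi f_\omega=\omega f_\omega$. The Jacobian of a linear map is the product of its singular values. Positive constants $c,C$ may change between lines.

## 1 Reconstruction with Short Source Series

### 1.1 Reconstruction Algorithm

When the statistics are exact, elementary linear algebra suffices. The use of shift structure here is in the spirit of subspace methods (Roy and Kailath, 1989).

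**Proposition 1.1** (Exact Inversion)**.** *Let $T<dp$. For Lebesgue-almost every $\mathbf x$, the least squares statistics $Z_-Z_-'$ and $XZ_-'$ determine $\mathbf x$ up to one global sign.*

For an approximate release, suppose that the attacker also observes

$$U=X_{(k)}+\Xi,\tag{2}$$

where $X_{(k)}$ consists of the first $k$ rows of $X$, and $\Xi$ is a standard Gaussian matrix independent of $(\mathbf x,\mathcal R)$.

**Algorithm 1:** Reconstruction from a Lossless Release

**Input:** Estimate $\widehat\Gamma$, proxies $U$, tolerance $\tau$.

**Output:** Reconstruction $\widehat X$.

1. By eigendecomposition, find $\widetilde H\in\mathbb R^{(d+1)p\times T}$ minimizing $\|\widetilde H\widetilde H'-\widehat\Gamma\|_F$. Let $\widetilde X,\widetilde Z,\widetilde Z_-$ be its blocks corresponding to $X,Z,Z_-$.
2. Find $\widehat B\in\mathbb R^{T\times T}$ minimizing $\|\widetilde X_{(k)}B-U\|_F$ subject to $\|B\|\leqslant1$ and $\|\widetilde ZB\Pi-\widetilde Z_-B\|_F^2\leqslant\tau$.
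3. Return $\widehat X=\widetilde X\widehat B$.

### 1.2 Properties of the Reconstruction Algorithm

We use one standard condition (Basu and Michailidis, 2015).

*Assumption* 1 (Stability). Model (1) is stable, and the covariance matrix of every finite stretch of the process has eigenvalues in $[1/\kappa,\kappa]$, with $\kappa$ fixed.

This amounts to two-sided bounds on the spectral density. For $d=1$, it holds when $\|A_1\|\leqslant1-c$ and $cI\preceq\Sigma\preceq CI$.

**Theorem 1.1.** *Suppose Assumption 1 holds, $\limsup T/(dp)\leqslant1$, and $\mathcal R$ is lossless. Fix $\varepsilon\in(0,1)$ and take $k=\lceil\varepsilon p\rceil$ in (2). If $\tau/(pT)\to0$ sufficiently slowly, Algorithm 1 satisfies*
$$\|\widehat X-X\|_F^2=o_P(pT).$$

*Remark* 1.1. The attacker recovers the unobserved variables even if they are independent of the observed ones. Rounding or perturbing $\Gamma$ by less than the order of its sampling error does not prevent this.

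## 2 Secure TL with Long Source Series

The following theorem is the main technical result.

**Theorem 2.1.** *Suppose Assumption 1 holds. For all $\delta,\varepsilon>0$ there are $\gamma>0$ and $T_*$, depending only on $(d,\kappa,\delta,\varepsilon)$, with the following property. If*
$$T\geqslant\max\{(1+\delta)dp,\ T_*\}\qquad\text{and}\qquad I(U;\mathbf x)\leqslant\gamma pT,$$
*then every $\widehat X(\Gamma,z_0,U)$ satisfies $\mathbb E\|\widehat X-X\|_F^2\geqslant(1-\varepsilon)\,\mathbb E\|X\|_F^2$.*

Together with Theorem 1.1, it gives the threshold.

**Theorem 2.2** (Sharp Threshold)**.** *Under Assumption 1, a lossless and secure release exists if and only if $\liminf T/(dp)>1$. In that case $(\Gamma,z_0)$ is such a release.*

*Remark* 2.1.

1. The order $pT$ for side information is optimal, since $O(pT)$ nats describe $X$ to any fixed relative accuracy.
2. Counting equations gives the wrong threshold. The matrix $\Gamma$ contains about $(d+\frac12)p^2$ distinct autocovariances. For $1<T/(dp)<1+\frac1{2d}$ and large $p$, these outnumber the unknowns, yet the release is secure.
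3. The guarantee does not rest on an ambiguity of signs or dates. The best reordering and sign changes of the columns of $\widehat X$ cost at most $T\log(2T)$ nats. When $p\gg\log T$, they can be added to $U$, so even the unordered set of observations cannot be reconstructed.

**Corollary 2.1** (Panel TL)**.** *Suppose a source satisfies Assumption 1 with $\liminf T/(dp)>1$ and is independent of the other sources and the target. Any procedure that uses this source only through its least squares criterion or Gaussian likelihood can be run exactly from $(\Gamma,z_0)$. Its output is secure, even if the attacker holds the raw data of all other entities. This remains true if tuning parameters are selected, by any use of the raw data, from a fixed grid of size $e^{o(pT)}$.*

In particular, least squares pre-training of the low-rank plus sparse panel of Xu and Michailidis (n.d.) is secure once $T\geqslant(1+\delta)p$. The sources could also share their sufficient statistics under the same guarantee, and the target could then compute pooled estimators exactly.

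*Remark* 2.2. The proof of Theorem 2.1 treats the time shift as an unknown orthogonal matrix. The release does not see how this matrix acts on a subspace of dimension $T-1-dp$. Integration by parts over rotations of that subspace produces a quantity that exceeds $cT^2$ with probability at most $e^{-c'T^2}$, and any successful attack forces it to be that large. The true shift obeys $T-2$ further constraints, but we show that imposing them inflates probabilities by only $e^{o(T^2)}$.

## 3 Conclusions

Lossless and secure transfer from a VAR source is possible exactly when the series is longer, by a constant factor, than the number of regressors per equation.

The guarantee is asymptotic and concerns average reconstruction error for Gaussian series. It is not differential privacy, and a vanishing fraction of the observations, such as the first and last $d$, may be exposed. The impossibility result concerns lossless releases. It does not assert that a sparse estimate alone reveals a short series.

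## References

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist. 43*, 1535–1567.

Cairney-Leeming, M., S. Bombari, and M. Mondelli (2026). A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields 138*, 305–321.

Chen, K. and Q. Zhu (2026). Private federated learning for high-dimensional time series. arXiv:2604.07135.

Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc. 93*, 418–491.

Gonçalves, C., R. J. Bessa, and P. Pinson (2021). A critical overview of privacy-preserving approaches for collaborative forecasting. *Int. J. Forecast. 37*, 322–342.

Guionnet, A. (2019). *Asymptotics of Random Matrices and Related Models: The Uses of Dyson–Schwinger Equations*. AMS.

Hanada, K., T. Shimokawa, and K. Maruo (2026). Differentially private one-shot federated inference for linear mixed models via lossless likelihood reconstruction. arXiv:2604.00410.

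Hore, G., T. McElroy, and A. Roy (2025). Achieving privacy utility balance for multivariate time series data. *J. Privacy Confidentiality 15*(3).

Jaganathan, K. and B. Hassibi (2016). Reconstruction of signals from their autocorrelation and cross-correlation vectors, with applications to phase retrieval and blind channel estimation. arXiv:1610.02620.

Li, S., T. T. Cai, and H. Li (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B 84*, 149–173.

McElroy, T., A. Roy, and G. Hore (2023). FLIP: A utility preserving privacy mechanism for time series. *J. Mach. Learn. Res. 24*(111), 1–29.

Powers, R. T. and E. Størmer (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys. 16*, 1–33.

Roy, R. and T. Kailath (1989). ESPRIT: Estimation of signal parameters via rotational invariance techniques. *IEEE Trans. Acoust. Speech Signal Process. 37*, 984–995.

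Tian, Y. and Y. Feng (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc. 118*, 2684–2697.

Xu, Y. and G. Michailidis (n.d.). Data-secure transfer learning in heterogeneous low-rank and sparse panel VAR models. Manuscript.

## A Preliminary Bounds

Throughout, $T$ is large and constants may depend on $(d,\kappa)$. Let $\mathbf A$ be the companion matrix of (1) and $\Psi=\operatorname{Var}(z_0)$. We have $\mathbf A\Psi\mathbf A'\preceq\Psi$ and $\Psi-\mathbf A^d\Psi\mathbf A'^d=\operatorname{Var}(z_d\mid z_0)\succeq\kappa^{-2}\Psi$. Hence

$$\|\mathbf A^h\|\leqslant C(1-c)^h.\tag{3}$$

The first lemma is a standard net argument.

**Lemma A.1.** *Let $M$ be a centered, jointly Gaussian $a\times b$ matrix with $\operatorname{Cov}(Mw)\preceq C_0I$ for all unit $w$. Then $\|M\|\leqslant C\sqrt{a+b}$ with probability at least $1-e^{-a-b}$. If each of these covariances also has at least $b+\beta a$ eigenvalues above $c_0$, then $s_b(M)\geqslant c\sqrt a$ with probability at least $1-2e^{-a}$, where $c=c(\beta,c_0,C_0)$.*

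*Proof.* The first claim follows from Gaussian concentration and a $\frac12$-net of size $5^b$. For the second, take a $\rho$-net of size $(3/\rho)^b$. If $\|M\|\leqslant C\sqrt a$ and $s_b(M)\leqslant\rho\sqrt a$, some net point has $\|Mw\|\leqslant C\rho\sqrt a$. Bounding the Gaussian density in the leading eigendirections, each such event has probability at most $C^a\rho^{b+\beta a}$. Take a union bound with $\rho$ small. □

**Lemma A.2.** *Let $\bar X$ consist of $p'$ rows of $X$, and let $\bar Z^\circ=(\bar X;\bar X\Pi;\dots;\bar X\Pi^{d-1})$. For a fixed real orthogonal projector $P$ of rank at least $dp'+\beta T$, we have $s_{dp'}(\bar Z^\circ P)\geqslant c_\beta\sqrt T$ with probability at least $1-2e^{-T}$.*

*Proof.* For a unit vector $w=(w_0;\dots;w_{d-1})$, put $w(z)=\sum_jw_jz^j$. The covariance of $\bar Z^{\circ\prime}w$ lies between $\kappa^{-1}$ and $\kappa$ times the circulant matrix with eigenvalues $\|w(\omega)\|^2\leqslant d$.

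On the unit circle, $\|w(z)\|^2$ has mean one and is the modulus of a polynomial of degree at most $2d-2$. Factoring this polynomial shows that $\|w(z)\|^2\geqslant(\rho/3)^{2d}$ at distance at least $\rho\in(0,1)$ from its roots. So all but $\beta T/2$ of the eigenvalues exceed some $c_\beta>0$. After compression by $P$, at least $dp'+\beta T/2$ of them do. Apply Lemma A.1. □

We write $Z^\circ$ when $\bar X=X$. The matrix $Z-Z^\circ$ is supported on its first $d-1$ columns.

**Lemma A.3.** *If $\mathcal R$ retains a $1-o(1)$ share of the trace of the Fisher information about $(A_1,\dots,A_d,\Sigma)$, then it is lossless.*

*Proof.* The full trace is $O(p^2T)$, and the lost part is the mean squared error of predicting the score from $\mathcal R$. Let $\mathcal E=[\epsilon_1,\dots,\epsilon_T]$. The score consists of $\Sigma^{-1}\mathcal EZ_-'$ and $\frac12\Sigma^{-1}(\mathcal E\mathcal E'-T\Sigma)\Sigma^{-1}$, plus an initial term. By (3), that term is a bounded linear image of $z_0z_0'-\Psi$, so it is $O_P(p)$ in Frobenius norm. Thus $\mathcal EZ_-'$ and $\mathcal E\mathcal E'$ are estimable to within $o_P(p\sqrt T)$.

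Now $Z=\mathbf AZ_-+(\mathcal E;0)$ and $\|ZZ'-Z_-Z_-'\|_F=O_P(p)$. So $Z_-Z_-'-\mathbf AZ_-Z_-'\mathbf A'$ is estimable to the same accuracy, and by (3) so is $Z_-Z_-'$. Finally, $H$ is a matrix of bounded norm times $(Z_-;\mathcal E)$. □

## B Proof for Reconstruction Guarantees

*Proof of Proposition 1.1.* If $x_{id}=e_{i+1}$ for $i\geqslant0$ and all other observations vanish, then $z_0,\dots,z_T$ are distinct coordinate vectors. They are therefore linearly independent for almost every $\mathbf x$.

The given statistics contain $ZZ_-'$, so they determine $B=ZZ_-'(Z_-Z_-')^+$, which satisfies $BZ_-=Z$. They also determine
$$M=Z_-Z_-'-BZ_-Z_-'B'=z_0z_0'-z_Tz_T'.$$
Let $P$ project onto the orthogonal complement of the range of $B$. Then $Pz_T=0$ and $Pz_0\neq0$. Hence $z_0z_0'=MPM/\operatorname{tr}(PM)$, and $z_t=B^tz_0$. □

*Proof of Theorem 1.1.* Choose $\tau=o(pT)$ with $p=o(\tau)$ and $\sqrt T\|\widehat\Gamma-\Gamma\|_F=o_P(\tau)$.

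*Step 1: Recovery up to rotation.* Put $\widetilde\Gamma=\widetilde H\widetilde H'$. Then $\widetilde\Gamma-\Gamma$ has rank at most $2T$ and Frobenius norm at most $2\|\widehat\Gamma-\Gamma\|_F$. The best orthogonal $O$ satisfies
$$\|\widetilde H-HO\|_F^2=\operatorname{tr}(\Gamma+\widetilde\Gamma)-2\|\Gamma^{1/2}\widetilde\Gamma^{1/2}\|_*\leqslant\|\Gamma^{1/2}-\widetilde\Gamma^{1/2}\|_F^2\leqslant\|\Gamma-\widetilde\Gamma\|_*=o_P(\tau).$$
The last inequality is that of Powers and Størmer (1970). Since $\|Z\Pi-Z_-\|_F^2=O_P(p)$, the matrix $O'$ is feasible with probability tending to one. Put $E=O\widehat B-I$. Then $\|E\|\leqslant2$ and $\|\widetilde H\widehat B-H(I+E)\|_F^2=o_P(pT)$.

*Step 2: Near commutation.* Let $M=E\Pi-\Pi E$. Feasibility of $\widehat B$ gives $\|Z^\circ M\|_F^2=o_P(pT)$.

Fix a small $\beta>0$ and form at least $p/(2T)$ disjoint groups of $p'=\lfloor(1-\beta)T/d\rfloor\leqslant p$ variables. With probability tending to one, Lemma A.2 with $P=I$ applies to at least half of the groups. Since $\|M\|\leqslant4$, each such group contributes at least $c_\beta T\{\|M\|_F^2-16(\beta T+d)\}$ to $\|Z^\circ M\|_F^2$. As $\beta$ is arbitrary, $\|M\|_F^2=o_P(T)$.

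Let $E_\beta$ retain the Fourier entries $f_{\omega'}^*Ef_\omega$ with $|\omega-\omega'|\leqslant\beta$. Then $\|E-E_\beta\|_F^2\leqslant\|M\|_F^2/\beta^2=o_P(T)$.

*Step 3: Use of the proxies.* Lemma A.1 gives $\|X\|=O_P(\sqrt p)$. Comparing the objective at $\widehat B$ and $O'$ therefore yields
$$\|X_{(k)}E_\beta\|_F^2\leqslant2\langle\Xi,X_{(k)}E_\beta\rangle+o_P(pT).$$
The matrix $X_{(k)}E_\beta$ lies in a subspace of dimension at most $C\beta T^2$ that is independent of $\Xi$. Hence $\|X_{(k)}E_\beta\|_F^2\leqslant C\beta T^2+o_P(pT)$.

The real and imaginary parts of $E_\beta f_\omega$ lie in a fixed subspace of dimension at most $C\beta T$, which is below $k/2$ for small $\beta$. Lemma A.1 and a union bound over $\omega$ give $\|X_{(k)}E_\beta\|_F^2\geqslant ck\|E_\beta\|_F^2$ with probability tending to one, where $c$ does not depend on $\beta$. Thus $\|E\|_F^2\leqslant C_\varepsilon\beta T+o_P(T)$ for every small $\beta$. It follows that $\|E\|_F^2=o_P(T)$, and
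$$\|\widehat X-X\|_F\leqslant\|X\|\|E\|_F+o_P(\sqrt{pT})=o_P(\sqrt{pT}).\qquad\square$$

## C Proof for Security Guarantees

Assume $T\geqslant(1+\delta)dp$. Constants may now also depend on $\delta$, and all $o(1)$ terms are uniform in $p$ and the parameters.

### C.1 A Regularity Event

Let $Q$ be the orthogonal projector onto $\ker Z\cap e_T^\perp$, and let $m=T-2$. For $\theta\in\mathbb R^m$, let $\Theta=\Theta(\theta)$ be the skew-symmetric $T\times T$ matrix whose last row and column vanish and whose other entries on the $h$-th subdiagonal equal $\theta_h$. Let $J$ be the Jacobian of $\theta\mapsto Q\Theta Q$.

**Lemma C.1.** *There is a constant $K$ such that, with probability $1-o(1)$, we have $\|X\|\leqslant K\sqrt T$, the rows of $(Z;e_T')$ are linearly independent, and*
$$\|Qv\|+\|(\Pi-\omega)v\|\geqslant c\|v\|\qquad\text{for all }\omega\text{ and }v\in\mathbb C^T.\tag{4}$$
*In particular, $\|Qf_\omega\|\geqslant c$.*

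*Proof.* The norm bound is Lemma A.1. Every $v=Z'w+te_T$ can be written as $Z^{\circ\prime}w+b$ with $b\in\mathcal S=\operatorname{span}(e_1,\dots,e_{d-1},e_T)$.

Let $P_\omega$ project onto the frequencies farther than $\beta$ from both $\omega$ and $\bar\omega$. It is real and has corank at most $C\beta T$. For small fixed $\beta$, apply Lemma A.2 to the projector onto $\operatorname{ran}P_\omega\cap\mathcal S^\perp$. Simultaneously for all $\omega$, this gives $\|P_\omega v\|\geqslant c\sqrt T\|w\|$, which also proves the linear independence.

Since $\|(I-P_\omega)b\|^2\leqslant C\beta d\|b\|^2$, we have $\|b\|\leqslant2\|P_\omega b\|\leqslant2\|P_\omega v\|+C\sqrt T\|w\|$. Therefore $\|v\|\leqslant C\|P_\omega v\|$, and this extends to complex $v$ in the range of $I-Q$. On that range we get $\|v\|\leqslant C\|(\Pi-\omega)v\|$. For general $v$, apply this bound to $(I-Q)v$. □

**Lemma C.2.** *With probability $1-o(1)$, $J\geqslant J_*:=\exp(-CT^{3/2}\log T)$.*

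*Proof.* Put $l=4\lceil\sqrt T\rceil$. Let $\Xi=[\Xi_1,\Xi_2]\in\mathbb R^{T\times2l}$ have last row zero and independent standard normal entries elsewhere, independently of $\mathbf x$. For $G=[G_1,G_2]$ of the same shape, let $j(G)$ be the Jacobian of $\theta\mapsto G_1'\Theta G_2\in\mathbb R^{l\times l}$.

*Step 1: $\mathbb E\,j(\Xi)^{-1}\leqslant C^T$.* Let $\Omega$ be a standard Gaussian $l\times l$ matrix. Using $e^{-\|M\|_F^2/2}=\mathbb E e^{\mathrm i\langle\Omega,M\rangle}$ and then integrating over $\Xi$,
$$(2\pi)^{m/2}\,\mathbb E\,j(\Xi)^{-1}=\int\mathbb Ee^{-\|\Xi_1'\Theta\Xi_2\|_F^2/2}\,d\theta=\int\mathbb E\prod_{a,b}\{1+s_a(\Omega)^2s_b(\Theta)^2\}^{-1/2}\,d\theta.$$
Keeping only $a=1,2$ bounds this by
$$\mathbb E\min\{s_2(\Omega),1\}^{-2T}\int\det(I+\Theta)^{-2}\,d\theta.$$
The matrix $\Omega$ contains $4T$ disjoint $2\times2$ blocks, each with $P(s_2\leqslant x)\leqslant Cx$. So $P(s_2(\Omega)\leqslant x)\leqslant(Cx)^{4T}$, and the expectation is at most $C^T$.

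For the integral, let $\Upsilon_h$ be the leading principal minor of $I+\Theta$ of order $h$, with $\Upsilon_0=\Upsilon_1=1$. It depends only on $\theta_1,\dots,\theta_{h-1}$. Skew-symmetry and the Schur complement give $\Upsilon_{h+1}\geqslant\Upsilon_h$. Moreover, $\Upsilon_{h+1}$ is quadratic in $\theta_h$ with leading coefficient $\Upsilon_{h-1}$. Hence $\Upsilon_{h+1}\geqslant\Upsilon_h+\Upsilon_{h-1}(\theta_h-u_h)^2$ for some $u_h$ not depending on $\theta_h$, and
$$\int\Upsilon_{h+1}^{-1}\Upsilon_h^{-1/2}\,d\theta_h\leqslant\pi\,\Upsilon_h^{-1}\Upsilon_{h-1}^{-1/2}.$$
Since $\det(I+\Theta)^{-2}\leqslant\Upsilon_{m+1}^{-1}\Upsilon_m^{-1/2}$, the integral is at most $\pi^m$.

*Step 2: Comparison of $G=Q\Xi$ with $\Xi$.* Write $\mathcal K(\Xi)=[\Xi,N\Xi,\dots,N^{d-1}\Xi]$ and $n=2ldp\leqslant CT^{3/2}$. Let $\mathcal C$ be a closed set on which $s_{2ld}(\mathcal K)\geqslant1$, and let $\mathcal C_\rho$ be its $\rho$-neighborhood, with $\rho$ small.

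Given $(\mathbf x,G)$, the difference $\Xi-G$ is standard Gaussian in dimension at most $n$. Its Frobenius norm is thus at most $\rho$ with probability at least $(\rho/T)^n$. Since $ZG=0$,
$$(\rho/T)^nP(G\in\mathcal C,\ \|Z\|\leqslant T)\leqslant P(\Xi\in\mathcal C_\rho,\ \|Z\Xi\|_F\leqslant T\rho).$$
Given $(\Xi,z_0)$, the entries of $Z\Xi$ are those of $X\mathcal K(\Xi)$ plus constants. On $\mathcal C_\rho$, their covariance is at least $cI_n$. So the right side is at most $(CT\rho)^nP(\Xi\in\mathcal C_\rho)$. Letting $\rho\to0$ gives
$$P(G\in\mathcal C,\ \|Z\|\leqslant T)\leqslant(CT^2)^nP(\Xi\in\mathcal C).\tag{5}$$

*Step 3: Conclusion.* Condition on an $\mathbf x$ satisfying Lemma C.1. For a unit vector $w\in\mathbb R^{2ld}$, the covariance of $\mathcal K(G)w$ is $\sum_{i,j}\langle w_i,w_j\rangle N^iQN'^j\preceq dI$. Its trace is
$$\sum_\omega\|w(\omega)\|^2\|Qf_\omega\|^2+O(1)\geqslant cT,$$
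so at least $c'T$ of its eigenvalues exceed $c'$. By Lemma A.1, with probability $1-o(1)$ we have $s_{2ld}(\mathcal K(G))\geqslant1$, $\|G\|\leqslant T$ and $\|Z\|\leqslant T$.

Apply (5) to $\mathcal C=\{s_{2ld}(\mathcal K)\geqslant1,\ j\leqslant e^{-C_1T^{3/2}\log T}\}$ with $C_1$ large. Step 1 and Markov's inequality show that $j(G)>e^{-C_1T^{3/2}\log T}$ with probability $1-o(1)$. Finally, $j(G)\leqslant\|G\|^{2m}J$ because $G=QG$. □

Let $\mathcal G$ be the event on which the conclusions of both lemmas hold.

### C.2 Randomizing the Shift

Let $\mathcal V=\{V\in O(T):Ve_1=e_T\}$, with the Frobenius metric and uniform probability measure $dV$. Put $N_V=V-e_Te_1'$, which is a contraction. For a triple $\xi=(z_0,X,V)$, define
$$X_0=X,\qquad X_{j+1}=X_jN_V+x_{-j}e_1'\quad(0\leqslant j<d),$$
and form $H,Z,\Gamma,Q$ from these blocks. At $V=\Pi$ they are the original matrices. Let $\phi(\xi)$ be the stationary density of $z_0$ times the joint innovation density evaluated at $X_0-\sum_jA_jX_j$. It depends on $\xi$ only through $(\Gamma,z_0)$.

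*Two measures.* An orthogonal $O$ fixing $e_1$ and $e_T$ acts by $(z_0,X,V)\mapsto(z_0,XO,O'VO)$. This sends $H$ to $HO$ and preserves $\Gamma$. Let $\mathcal O$ be the orbit of $\Pi$, and let $\mu_0$ be its uniform probability measure. Applying a uniform such $O$ to the true triple $(z_0,X,\Pi)$ produces the law
$$\mu=\phi\,dz_0\,dX\,\mu_0(dV).$$
The affine map $X\mapsto X_0-\sum_jA_jX_j$ has determinant $e^{\ell(V)}$, where
$$\ell(V)=\log\det(I-\mathbf A\otimes N_V)=-\sum_{h\geqslant1}h^{-1}\operatorname{tr}(\mathbf A^h)\operatorname{tr}(N_V^h).\tag{6}$$
Hence $\nu=\phi\,e^{\ell}\,dz_0\,dX\,dV$ is also a probability measure. Note that $\ell=0$ on $\mathcal O$.

*Leaves.* Fix $(z_0,X)$. The elements of $\mathcal V$ giving the same $H$ as $V$ form the *leaf*
$$\mathcal L(V)=\{OV:\ O\text{ is orthogonal and }O(I-Q)=I-Q\}.$$
Both $\phi$ and $Q$ are constant on a leaf. Under $dV$, the conditional law given $H$ is uniform on the leaf. Indeed, reveal $X_0V,\dots,X_{d-1}V$ in turn. At step $j$ the matrix $X_j$ is already known, so the step restricts a uniform law on a coset to a coset of the subgroup that also fixes the rows of $X_j$.

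We identify the tangent vector $DV$ to a leaf with the skew-symmetric matrix $D=QDQ$. Its geodesic is $e^{sD}V$. The gradient $\nabla$ and Laplacian $\Delta$ are always taken along leaves.

The next lemma passes from $\mu_0$ to $dV$ by a tube argument of the kind introduced by Federer (1959). We extend $J$ to triples with $V\in\mathcal O$ by invariance under the action above.

**Lemma C.3.** *Fix $(z_0,X)$. Let $\mathcal B\subset\mathcal O$ be a Borel set on which $(Z;e_T')$ has full row rank and $J\geqslant J_*$. Let $\mathcal B^+\subset\mathcal V$ be a Borel set containing every point within distance one of $\mathcal B$ along a leaf. Then*
$$\int_{\mathcal B}\phi\,d\mu_0\leqslant T^{CT}J_*^{-2}\int_{\mathcal B^+}\phi\,dV.$$

*Proof. Step 1: The orbit.* An $O$ that commutes with $\Pi$ and fixes $e_1$ is the identity. So $\mathcal O$ is an embedded copy of $O(T-2)$ and has codimension $m$. The differential $D\mapsto\Pi D\Pi'-D$ of the orbit map acts on each diagonal as a first difference $\mathbb R^a\to\mathbb R^{a+1}$, whose Jacobian is $\sqrt{a+1}\geqslant1$. Hence
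$$\operatorname{vol}\mathcal O\geqslant\operatorname{vol}O(T-2)\geqslant C^{-T}\operatorname{vol}\mathcal V.$$

Define $\alpha_h(V)=(2/h)\operatorname{tr}(N_V^h)$ for $1\leqslant h\leqslant m$. Then $\alpha=0$ on $\mathcal O$. At $\Pi$, the gradient of $\theta'\alpha$ in $\mathcal V$ is $\Theta(\theta)$. Thus $\alpha$ has a constant Jacobian $J_0\in(0,T^T]$ on $\mathcal O$, and its zero set near $\mathcal O$ is $\mathcal O$. Its Jacobian along leaves is $J$. The coarea formula gives
$$\frac1{J_0\operatorname{vol}\mathcal V}\int_{\mathcal B}\phi\,d\mathrm{vol}=\int_{\mathcal V}\frac{\phi}{\operatorname{vol}\mathcal L(V)}\left(\int_{\mathcal B\cap\mathcal L(V)}J^{-1}\,d\mathrm{vol}\right)dV.\tag{7}$$
To verify (7), replace $1_{\mathcal B}$ by a continuous $\chi$ with compact support in a neighborhood of $\mathcal B$ where these rank conditions persist. Both sides then equal $\lim_{\rho\to0}(2\rho)^{-m}\int\chi\phi\,1\{\|\alpha\|_\infty\leqslant\rho\}\,dV$, computed either directly or leaf by leaf. Such $\chi$ determine the two measures.

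*Step 2: A tube in one leaf.* Write $\Lambda_V\theta=\nabla(\theta'\alpha)(V)$. For $\|\theta\|\leqslant T^{-5}$, this vector and its derivative along the leaf have norm at most $T^{-3}$. Consider the map
$$(V,\theta)\mapsto e^{\Lambda_V\theta}V,\qquad V\in\mathcal B\cap\mathcal L,\quad\|\theta\|\leqslant T^{-5}.$$
Its image lies in $\mathcal B^+\cap\mathcal L$.

The map is injective. Suppose that $e^{D_1}V_1=e^{D_2}V_2$ with $D_i=\Lambda_{V_i}\theta^{(i)}$. Then $V_2=e^DV_1$ for a small tangent $D$ with $\|D-(D_1-D_2)\|_F\leqslant\frac12\|D\|_F$. Each function $s\mapsto\langle\theta^{(i)},\alpha(e^{sD}V_1)\rangle$ vanishes at $0$ and $1$, and its second derivative is bounded by $T^{-3}\|D\|_F^2$. Hence $|\langle D_i,D\rangle|\leqslant T^{-3}\|D\|_F^2$, and
$$\tfrac12\|D\|_F^2\leqslant\langle D_1-D_2,D\rangle\leqslant2T^{-3}\|D\|_F^2.$$
So $D=0$ and $V_1=V_2$. Since $J>0$, also $\theta^{(1)}=\theta^{(2)}$.

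The tangent space of $\mathcal O\cap\mathcal L$ is the orthogonal complement of the range of $\Lambda_V$. The differential of the map therefore has the form $(D,\dot\theta)\mapsto(I+E)(D+\Lambda_V\dot\theta)$ with $\|E\|\leqslant CT^{-3}$. Its Jacobian is at least $J(1-CT^{-3})^{T^2}\geqslant J/2$. Consequently,
$$\operatorname{vol}(\mathcal B^+\cap\mathcal L)\geqslant T^{-CT}\int_{\mathcal B\cap\mathcal L}J\,d\mathrm{vol}\geqslant T^{-CT}J_*^2\int_{\mathcal B\cap\mathcal L}J^{-1}\,d\mathrm{vol}.$$
Insert this in (7) and use the bounds on $J_0$ and $\operatorname{vol}\mathcal O$. □

### C.3 The Correlation Bound

**Proposition C.1.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for large $T$, every measurable $\widehat X(\Gamma,z_0)$ with $\|\widehat X\|\leqslant K\sqrt T$ satisfies*
$$P\left(\mathcal G,\ \langle X,\widehat X\rangle\geqslant\varepsilon K^2T^2\right)\leqslant e^{-c_\varepsilon T^2}.$$

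*Proof.* Consider triples with $\|X\|\leqslant K\sqrt T$. The matrix $Y=X'\widehat X/(K^2T)$ is constant on leaves and has $\|Y\|\leqslant1$. For $0<\eta\leqslant\frac12$, put $r=1-\eta$, $y_\omega=Yf_\omega$ and $R_\omega=(I-r\bar\omega V)^{-1}$. Define
$$F=\eta^2\sum_{h\geqslant0}r^h\operatorname{tr}(Y'V^hY\Pi^{-h})=\eta^2\sum_\omega y_\omega^*R_\omega y_\omega,\qquad L_\eta=-\Delta F-\langle\nabla\ell,\nabla F\rangle.$$
Both are real and invariant under the action of Section C.2. For an orthonormal basis $\{D\}$ of the tangent space and any complex matrix $M$, direct calculation gives
$$\sum_DDMD=\tfrac12\{QM'Q-\operatorname{tr}(QM)\,Q\}.\tag{8}$$

*Step 1: $L_\eta$ is rarely large under $\nu$.* This step is a Dyson–Schwinger argument (Guionnet, 2019), in the exponential form used by Chatterjee (2007).

Consider the trace of a product of contractions in which at most $h$ factors equal $V$, $V'$ or $N_V$ and the others are constant. Its modulus is at most $T$, its gradient has norm at most $h\sqrt T$, and its Hessian has operator norm at most $h^2$. By (3) and (6),
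$$\|\nabla\ell\|_F\leqslant CT^{3/2},\quad\|\nabla^2\ell\|\leqslant CT,\quad\|\nabla F\|_F\leqslant C_\eta\sqrt T,\quad\|\nabla^2F\|\leqslant C_\eta.$$
By (8), the Laplacian of the $h$-th trace in $F$ is a sum of $O(h^2)$ terms, each a trace of this kind or a product of two. Therefore
$$\|\nabla L_\eta\|_F\leqslant C_\eta T^{3/2}.\tag{9}$$

Under $\nu$, the conditional density on a leaf is proportional to $e^\ell$. The leaf is compact and has no boundary. Integrating by parts under this conditional law gives, for $s\geqslant0$,
$$\frac d{ds}\mathbb Ee^{sL_\eta}=s\,\mathbb E\left[\langle\nabla F,\nabla L_\eta\rangle e^{sL_\eta}\right]\leqslant C_\eta T^2s\,\mathbb Ee^{sL_\eta}.$$
Thus $\mathbb Ee^{sL_\eta}\leqslant e^{C_\eta T^2s^2/2}$. For $u>0$, it follows that
$$\nu\left(\|X\|\leqslant K\sqrt T,\ L_\eta\geqslant uT^2\right)\leqslant e^{-c_\eta u^2T^2}.\tag{10}$$

*Step 2: A successful attack makes $L_\eta$ large.* Take $V=\Pi$, with data in $\mathcal G$ and $\operatorname{tr}Y\geqslant\varepsilon T$. Put
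$$a_\omega=\eta(R_\omega-I)y_\omega,\qquad b_\omega=\eta R_\omega^*y_\omega,\qquad \sigma_\eta^2=\frac1T\sum_\omega\|a_\omega-b_\omega\|^2,$$
and let $t_\omega=\operatorname{tr}\{Q(2R_\omega-I)\}$. The vectors $a_\omega$ and $b_\omega$ have norm at most one. Along $e^{sD}V$, the first two derivatives of $R=R_\omega$ are $RD(R-I)$ and $RD(2R-I)D(R-I)$. By (8) and $\|2R_\omega-I\|\leqslant2/\eta$,
$$\begin{aligned}-\Delta F&\geqslant\tfrac12\operatorname{Re}\sum_\omega t_\omega\,b_\omega^*Qa_\omega-T/\eta\\&\geqslant\tfrac12\sum_\omega(\operatorname{Re}t_\omega)\|Qb_\omega\|^2-\tfrac12\sum_\omega|t_\omega|\,\|a_\omega-b_\omega\|-T/\eta.\end{aligned}\tag{11}$$

We have
$$t_\omega=\sum_{\omega'}\frac{1+r\bar\omega\omega'}{1-r\bar\omega\omega'}\,\|Qf_{\omega'}\|^2.$$
The kernel has positive real part and row sums at least $T$, so (4) gives $\operatorname{Re}t_\omega\geqslant cT$. As a circulant matrix, the kernel has norm at most $2T/(1-r^T)\leqslant4T$ when $T\geqslant1/\eta$. Hence $\sum_\omega|t_\omega|^2\leqslant16T^3$, and the last sum in (11) is at most $4\sigma_\eta T^2$.

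Next, $b_\omega^*Db_\omega$ is purely imaginary, so the derivative of $F$ in direction $D$ equals $\operatorname{Re}\sum_\omega b_\omega^*D(a_\omega-b_\omega)$. The $b_\omega$ are the images of the $f_\omega$ under the contraction $\eta\sum_hr^h\Pi^{-h}Y\Pi^h$. Thus $\|\nabla F\|_F\leqslant\sigma_\eta\sqrt T$, and $|\langle\nabla\ell,\nabla F\rangle|\leqslant C\sigma_\eta T^2$.

For $|z|=1$, we have $|1-rz|^2=\eta^2+r|1-z|^2$. This gives $\|(\Pi-\omega)b_\omega\|\leqslant2\eta$. Also $f_\omega^*b_\omega=f_\omega^*Yf_\omega$, so $\sum_\omega\|b_\omega\|\geqslant\varepsilon T$. By (4), $\sum_\omega\|Qb_\omega\|\geqslant(c\varepsilon-2\eta)T$. Combining these bounds by Cauchy–Schwarz, we obtain, for all $\eta\leqslant c_1\varepsilon$,
$$L_\eta\geqslant c\varepsilon^2T^2-C\sigma_\eta T^2-T/\eta.\tag{12}$$

*Step 3: Choice of $\eta$.* With $z=\bar\omega\omega'$, the coefficient $f_{\omega'}^*(a_\omega-b_\omega)$ equals $f_{\omega'}^*y_\omega$ times a factor of modulus
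$$\eta\left|\frac1{1-rz}-\frac1{1-r\bar z}-1\right|\leqslant\eta+2\min\left\{\frac{|1-z|}\eta,\frac\eta{|1-z|}\right\}.$$
The squares of these bounds have a sum over dyadic $\eta$ that is bounded uniformly in $z$. Since $\|Y\|_F^2\leqslant T$, we get $\sum_{\eta\text{ dyadic}}\sigma_\eta^2\leqslant C$.

Fix a set $\mathcal H$ of $\lceil C_2\varepsilon^{-4}\rceil$ dyadic numbers below $c_1\varepsilon$, with $C_2$ large. It does not depend on $T$. For some $\eta\in\mathcal H$, the term $C\sigma_\eta T^2$ in (12) is at most half of $c\varepsilon^2T^2$. Hence, for large $T$, every point considered in Step 2 satisfies
$$\max_{\eta\in\mathcal H}L_\eta\geqslant2c_2\varepsilon^2T^2.\tag{13}$$

*Step 4: Transfer from $\nu$ to $\mu$.* Let $\mathcal B$ be the union of the orbits of the triples considered in Step 2. The probability in the proposition equals $\mu(\mathcal B)$. By invariance, (13) holds on $\mathcal B$, and $\ell=0$ there. By (9) and the bound on $\nabla\ell$, every point within distance one of $\mathcal B$ along a leaf belongs to
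$$\mathcal B^+=\left\{\|X\|\leqslant K\sqrt T,\ \ \ell\geqslant-CT^{3/2},\ \ \max_{\eta\in\mathcal H}L_\eta\geqslant c_2\varepsilon^2T^2\right\}.$$
Apply Lemma C.3 for each $(z_0,X)$, integrate, and use (10):
$$\mu(\mathcal B)\leqslant e^{CT^{3/2}\log T}\,\nu(\mathcal B^+)\leqslant e^{-c_\varepsilon T^2}.\qquad\square$$

### C.4 Completion of the Proofs

*Proof of Theorem 2.1.* Let $\mathcal F$ be the $\sigma$-field generated by $(\Gamma,z_0,U)$. Since $\mathbb E\|X\|_F^2\geqslant pT/\kappa$, it suffices to show that $\mathbb E\|\mathbb E[X\mid\mathcal F]\|_F^2\leqslant\varepsilon pT/\kappa$.

First assume only that $I(U;\mathbf x)\leqslant\gamma T^2$. Fix $\varepsilon'\in(0,1)$, and put $X^\flat=X\,1\{\|X\|\leqslant K\sqrt T\}$ and $\widehat X=\mathbb E[X^\flat\mid\mathcal F]$. Then $\|\widehat X\|\leqslant K\sqrt T$. Let
$$\mathcal A=\mathcal G\cap\{\langle X,\widehat X\rangle\geqslant\varepsilon'K^2T^2\}.$$
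Proposition C.1 applies for each fixed value of $U$. So $\mathcal A$ has probability at most $e^{-c_{\varepsilon'}T^2}$ under the product of the laws of $\mathbf x$ and $U$. The data processing inequality for relative entropy gives
$$P(\mathcal A)\leqslant\frac{I(U;\mathbf x)+\log2}{c_{\varepsilon'}T^2}.$$
Moreover, $\mathbb E\|\widehat X\|_F^2=\mathbb E\langle X^\flat,\widehat X\rangle\leqslant K^2T^2\{\varepsilon'+P(\mathcal A)+P(\mathcal G^c)\}$. Lemma A.1 and Cauchy–Schwarz give $\mathbb E\|X-X^\flat\|_F^2=o(1)$. Therefore
$$\mathbb E\|\mathbb E[X\mid\mathcal F]\|_F^2\leqslant2K^2T^2\{\varepsilon'+\gamma/c_{\varepsilon'}+o(1)\}.\tag{14}$$

Now suppose that $I(U;\mathbf x)\leqslant\gamma pT$, and take $n=\lfloor T/((1+\delta)dp)\rfloor\geqslant1$ independent copies of $(\mathbf x,U)$. The stacked series is a VAR of dimension $np$ that satisfies Assumption 1 and $T\geqslant(1+\delta)dnp$. Its side information is at most $\gamma npT\leqslant\gamma T^2$, and its pair $(\Gamma,z_0)$ contains that of every copy. So the left side of (14) for the stack is at least $n$ times its value for one copy. Since $T^2/n\leqslant2(1+\delta)d\,pT$, the result follows by taking $\varepsilon'$ small, then $\gamma$ small, then $T_*$ large. □

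*Proof of Theorem 2.2.* If $\liminf T/(dp)>1$, the release $(\Gamma,z_0)$ is lossless by definition and secure by Theorem 2.1.

Otherwise, pass to a subsequence on which $\lim T/(dp)\leqslant1$, and let $\mathcal R$ be lossless. By a diagonal argument, Theorem 1.1 remains valid when $\varepsilon\to0$ slowly enough. The proxies (2) then satisfy $I(U;\mathbf x,\mathcal R)\leqslant\frac12kT\log(1+\kappa)=o(pT)$. Project $\widehat X$ onto the Frobenius ball of radius $2\sqrt{\kappa pT}$, which contains $X$ with probability tending to one. Uniform integrability gives $\mathbb E\|\widehat X-X\|_F^2=o(pT)$, so $\mathcal R$ is not secure. □

*Proof of Corollary 2.1.* Both criteria are functions of $(\Gamma,z_0)$. Let $U_0$ collect the data of the other entities and any random seeds, so that $I(U_0;\mathbf x)=0$. The output is a function of $(\Gamma,z_0)$, $U_0$ and the selected tuning parameters. Adding those parameters to the attacker's side information raises its mutual information with $\mathbf x$ by at most the logarithm of the grid size.

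Further side information $U$ with $I(U;\mathbf x\mid U_0)=o(pT)$ keeps the total at $o(pT)$. This covers any $U$ allowed by Definition 1, whether or not the release includes $U_0$. Indeed, the risk depends only on the law of $(\mathbf x,\mathcal R,U)$, so $U$ may be taken conditionally independent of $U_0$ given $(\mathbf x,\mathcal R)$. Apply Theorem 2.1. □
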